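\documentclass[10pt, a4paper]{article}

\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{amsmath}
\usepackage{cite}

\DeclareMathOperator*{\essinf}{ess\,inf}
\DeclareMathOperator*{\esssup}{ess\,sup}
\newcommand{\I}[1]{\mathbb{I}_{[#1]}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\R}{\mathbb{R}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title{On Gittins indices in convex two-sided singular stochastic control: reflection between two indices and a representation theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study singular control problems in which the control may be lowered as well as raised. The filtration is general, the running cost is strictly convex with an integrable derivative, and the two proportional intervention costs are arbitrary adapted c\`adl\`ag processes with values in $[0,\infty]$. In Section 2, two indices are read off a family of Dynkin games. The main result, Theorem \ref{main}, shows that if the value is finite then every minimising sequence converges in measure to the two-sided Skorokhod reflection between these indices. This holds even when both costs vanish on a random set or no optimal control exists. When the sum of the costs is locally bounded away from zero, the theorem also gives a necessary and sufficient condition for an optimal control to exist. Sexton's running supremum formula is the case in which lowering the control has infinite cost. In Section 3, for differentiable costs satisfying Inada conditions, we prove a two-sided version of the Bank--El Karoui representation and determine which pairs of c\`adl\`ag processes admit it. In Section 4, for investment driven by a L\'evy process with constant prices and monotone marginal profit, the indices are reduced to two scalar equations for each level.
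\end{abstract}

\section{Introduction}

The subject of this paper is the singular control problem
\begin{equation}
\inf_{\theta}E\left[\int_0^\infty c(t,\theta_t)\,dt+\int_{[0,\infty)}k^+_t\,d\theta^+_t+\int_{[0,\infty)}k^-_t\,d\theta^-_t\right], \label{problem}
\end{equation}
where $\theta=y+\theta^+-\theta^-$ has finite variation and the random cost $c$ is strictly convex in $\theta$. Discounting and any exogenous state process are absorbed into $c$ and $k^\pm$. The precise assumptions are listed at the end of this section.

When $k^-\equiv\infty$ only increasing controls matter, and the problem is solved by an index. Sexton \cite[Theorem 9]{Sexton} showed, for smooth $c$ with a bounded derivative, that if an optimal control exists then the running supremum of the Gittins index of a family of stopping problems is optimal, provided it is admissible. Bank \cite{Bank} and Riedel and Su \cite{RS} obtain a running supremum from the representation theorem of Bank and El Karoui \cite{BEK}, which Bank and Besslich \cite{BB} extended to Meyer $\sigma$-fields and time measures with atoms. These results all concern monotone controls, and both representation theorems assume semicontinuity in expectation from the left.

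Two-sided problems are known to be connected with Dynkin games (see \cite{KW} and \cite{Boetius}). The closest general result is due to Guo and Tomecek \cite{GT}. For a strictly positive spread $k^++k^-$, they decompose a control into one switching strategy for each level and assemble an optimal control from a consistent family of optimal strategies. Reflection between two boundaries has been established in Markovian models, for example in \cite{AE}, \cite{DAF}, \cite{FP} and recently \cite{JKPR} for diffusions, and in \cite{BY} and \cite{MO} for L\'evy processes with costs of the form $c(x-\theta)$. We are not aware of an index theorem, or of a counterpart of \cite{BEK}, for the general problem (\ref{problem}).

Section 2 provides the index theorem. We use the decomposition of \cite{GT} (see \cite{BK} for the monotone case), but we do not need the switching problems to have solutions. The key step is Proposition \ref{compare}, which bounds the disagreement between an arbitrary switching strategy and the index policy by the excess cost of that strategy. The resulting Theorem \ref{main} goes beyond \cite[Theorem 9]{Sexton} in three ways. Firstly, the control is two-sided. Secondly, existence is not assumed: when the value is finite, the index policy is the limit of all minimising sequences, and for a positive spread we say exactly when an optimal control exists. Thirdly, $c$ need not be differentiable, and the costs $k^\pm$ need not be integrable, may jump at predictable times and may vanish together. Where they vanish together, the usual definition of the index breaks down and a different one is needed (see Example \ref{example touch}).

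In Section 3 a pair of processes $b\leq a$ is represented by a pair of indices, with two-sided reflection taking the place of the running supremum in \cite{BEK}. Unlike \cite{BB}, we consider only c\`adl\`ag processes and Lebesgue measure in time, but we need no semicontinuity from the left. In Section 4 the uniqueness of this representation yields a two-sided form of the Wiener--Hopf formulae in \cite{Sexton} and \cite{FS}.

We now fix the framework. Let $(\Omega,\F,\mathbb{F},P)$ satisfy the usual conditions. Let $I=(i_0,i_1)$ be an open interval with closure $\bar I$ in $[-\infty,\infty]$, and let $y\in I$. The letter $q$ always ranges over $I\cap\mathbb{Q}$, and for sets of levels $\sup\emptyset=i_0$ and $\inf\emptyset=i_1$. Stopping times may be infinite, and $0\cdot\infty=0$.

\medskip
\noindent\textbf{Assumptions}.
\begin{enumerate}
\item[1)] The processes $k^+$ and $k^-$ are adapted and c\`adl\`ag with values in $[0,\infty]$.
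\item[2)] The real-valued cost $c(t,l)=c(\omega,t,l)$ is progressively measurable for each $l\in I$ and strictly convex in $l$.
\item[3)] Let $f(t,l)$ be minus the right derivative of $c(t,\cdot)$ at $l$. Then $E\int_0^\infty|f(t,l)|\,dt<\infty$ for each $l\in I$.
\end{enumerate}
These assumptions are in force throughout. Note that $f$ is strictly decreasing in $l$.

\begin{definition}
A control is an adapted, c\`adl\`ag, $I$-valued process $\theta$ of finite variation on bounded intervals, with $\theta_{0-}=y$ and
\begin{equation}
E\int_0^\infty\Big(c(t,y)-\min_{y\wedge\theta_t\leq l\leq y\vee\theta_t}c(t,l)\Big)\,dt<\infty. \label{adm}
\end{equation}
Its Jordan decomposition is $\theta=y+\theta^+-\theta^-$. The set of controls is $\mathcal{A}$.
\end{definition}

Condition (\ref{adm}) holds if $E\int_0^\infty|f(t,y)||\theta_t-y|\,dt<\infty$. It holds for every $\theta$ if $c(t,y)-\inf_lc(t,l)$ is integrable. We measure costs relative to doing nothing, and set
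\begin{equation*}
J(\theta)=E\left[\int_0^\infty\big(c(t,\theta_t)-c(t,y)\big)\,dt+\int_{[0,\infty)}\big(k^+\,d\theta^++k^-\,d\theta^-\big)\right],\qquad V=\inf_{\theta\in\mathcal{A}}J(\theta).
\end{equation*}
The following two conditions are used only where they are mentioned.
\begin{enumerate}
\item[(S)] Almost surely $k^++k^->0$ and $k^+_-+k^-_->0$ at all times.
\item[(R)] $E[k^\pm_T\,|\,\F_{T-}]\leq k^\pm_{T-}$ on $\{0<T<\infty\}$ for every predictable time $T$.
\end{enumerate}

\begin{remark}
\label{resale}
The sign condition on $k^\pm$ allows for resale revenue. Suppose units are bought at the price $a_t$ and sold at the price $b_t$, and that
\begin{equation}
b\leq Z\leq a,\qquad Z_t=E\left[\left.\int_t^\infty z_s\,ds\,\right|\F_t\right], \label{between}
\end{equation}
for a progressive $z$ with $E\int_0^\infty|z_t|\,dt<\infty$. By optional projection and Fubini's theorem, $E\int Z\,d\theta=E\int z_t(\theta_t-y)\,dt$ whenever $|z|(\theta^++\theta^-)$ is integrable. The problem then has the above form with $k^+=a-Z$, $k^-=Z-b$ and running cost $c(t,l)+z_tl$. Theorem \ref{representation} shows that (\ref{between}) is necessary for the representation in Section 3.
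\end{remark}

\section{Maximum principle and Gittins indices}

We first derive first order conditions, one level at a time, and then solve them using indices. Many statements come in pairs which are exchanged by the reflection $l\mapsto-l$, $k^+\leftrightarrow k^-$, and we prove only one of each pair.

For $l\in I$ and a stopping time $S$, consider the Dynkin game
\begin{equation}
u^l_S=\essinf_{\sigma\geq S}\esssup_{\tau\geq S}E\left[\left.\int_S^{\sigma\wedge\tau}f(t,l)\,dt+k^+_\sigma\I{\sigma<\tau}-k^-_\tau\I{\tau\leq\sigma,\,\tau<\infty}\,\right|\F_S\right], \label{game}
\end{equation}
over stopping times for which $k^+_\sigma\I{\sigma<\infty}$ and $k^-_\tau\I{\tau<\infty}$ are integrable. In particular $u^l_\infty=0$. Put $p^{l,\pm}_t=E[\int_t^\infty f(s,l)^\pm\,ds\,|\,\F_t]$. The next result uses Bismut's construction by coupled Snell envelopes \cite{Bismut}.

\begin{proposition}
\label{structure}
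The value of (\ref{game}) is given by a c\`adl\`ag process $u^l$ with $-k^-\leq u^l\leq k^+$ and $-p^{l,-}\leq u^l\leq p^{l,+}$. There are predictable, increasing, integrable processes $A^l,B^l$, null at zero, such that
\begin{equation}
u^l_t=E\left[\left.\int_t^\infty f(s,l)\,ds-(A^l_\infty-A^l_t)+(B^l_\infty-B^l_t)\,\right|\F_t\right] \label{decomp}
\end{equation}
and the following hold.
\begin{enumerate}
\item[(a)] $dA^l$ is carried by $\{u^l_-=k^+_-\}$ and $dB^l$ by $\{u^l_-=-k^-_-\}$. Some predictable set $\Lambda^l$ carries $dA^l$ and is null for $dB^l$.
\item[(b)] $E[A^l_\infty]\leq E[p_0^{l,+}]$ and $E[B^l_\infty]\leq E[p_0^{l,-}]$.
\item[(c)] If $l<m$ then $u^l\geq u^m$, $dA^m\leq dA^l$ and $dB^l\leq dB^m$.
\end{enumerate}
\end{proposition}

\begin{proof}
Drop the index $l$ and put $p=p^+-p^-$. Starting from $\Phi^0=\Psi^0=0$, let $\Phi^{n+1}$ and $\Psi^{n+1}$ be the Snell envelopes of $(p+\Psi^n-k^+)^+$ and $(\Phi^n-p-k^-)^+$. By induction both sequences increase and, since $k^\pm\geq0$, they satisfy $\Phi^n\leq p^+$ and $\Psi^n\leq p^-$. An increasing limit of c\`adl\`ag supermartingales is c\`adl\`ag \cite[VI.18]{DM}, so the limits $\Phi,\Psi$ are potentials of class (D). They are the Snell envelopes of $Y=(p+\Psi-k^+)^+$ and of $(\Phi-p-k^-)^+$. Hence $u:=p-\Phi+\Psi$ obeys the stated bounds, and (\ref{decomp}) and (b) hold with the Doob--Meyer compensators $A$ of $\Phi$ and $B$ of $\Psi$.

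For $\gamma<1$, the Snell envelope $\Phi$ is a martingale between $s$ and $\inf\{t\geq s\,|\,Y_t\geq\gamma\Phi_t\}$ (see \cite[Chapter II]{EK}). Taking rational $s$ and $\gamma$ shows that $dA$ is carried by $\{\Phi_-=Y_-\}$. Since $Y=(\Phi-(k^+-u))^+$, this set is $\{\Phi_-=0\}\cup\{u_-=k^+_-\}$. The first part is null: it lies strictly after $T=\inf\{t\,|\,\Phi_t\leq\varepsilon\}$, and $E[A_\infty-A_T]\leq\varepsilon$. Now replace $(A,B)$ by the Jordan decomposition of $A-B$. This decreases both measures, and a predictable Hahn decomposition \cite[I.3.13]{JS} supplies $\Lambda$. This proves (a).

Let $\sigma_\varepsilon=\inf\{t\geq S\,|\,k^+_t-u_t\leq\varepsilon\}$. By (a), $A$ is constant on $[S,\sigma_\varepsilon]$, so for every $\tau\geq S$
\begin{equation}
u_S\geq E\left[\left.\int_S^{\sigma_\varepsilon\wedge\tau}f(t,l)\,dt+u_{\sigma_\varepsilon\wedge\tau}\,\right|\F_S\right]. \label{epsopt}
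\end{equation}
Thus $\sigma_\varepsilon$ keeps the payoff in (\ref{game}) below $u_S+\varepsilon$. By symmetry the maximiser can guarantee $u_S-\varepsilon$. So $u$ is the value, and the order of optimisation is immaterial.

For $l<m$ it follows from (\ref{game}) that $D=u^l-u^m\geq0$. By (\ref{decomp}) there is a martingale $M$ with
\begin{equation}
dD=dM-(f(t,l)-f(t,m))\,dt+dA^l-dB^l-dA^m+dB^m. \label{dD}
\end{equation}
The Meyer--Tanaka formula \cite[IV.7]{Protter}, applied to $D=D^+$, shows that $\int\I{D_-=0}\,dD$ is increasing, and hence so is its compensator. By (a), $dA^m$ and $dB^l$ are carried by $\{D_-=0\}$. Therefore $dA^m+dB^l\leq dA^l+dB^m$. Restricting this to $\Lambda^m$, and to the complement of $\Lambda^l$, gives (c).
\end{proof}

A \emph{strategy from $S$} is an adapted c\`adl\`ag process $\xi$ on $[S,\infty)$ with values in $\{0,1\}$, together with a deterministic initial state $\xi_{S-}\in\{0,1\}$. Its cost and its \emph{regret} at the level $l$ are
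\begin{align*}
j^l(\xi)&=E\left[-\int_S^\infty f(t,l)(\xi_t-\xi_{S-})\,dt+\int_{[S,\infty)}\big(k^+\,d\xi^++k^-\,d\xi^-\big)\right],\\
R^l(\xi)&=E\left[\int_{[S,\infty)}\big((k^+-u^l)\,d\xi^++(k^-+u^l)\,d\xi^-\big)+\int_{(S,\infty)}\big((1-\xi_-)\,dA^l+\xi_-\,dB^l\big)\right].
\end{align*}
All four terms in $R^l$ are non-negative. Write $G_S(l)=E[A^l_\infty-A^l_S]$ and $H_S(l)=E[B^l_\infty-B^l_S]$.

Call a process on $(S,\infty)$ \emph{elementary} if it is alternately $0$ and $1$ on the intervals $(T_j,T_{j+1}]$, for stopping times $S=T_0\leq\dots\leq T_N=\infty$. The corresponding sets form an algebra which generates the predictable subsets of $(S,\infty)$. So, under any finite measure, the indicator of a predictable set can be approximated in $L^1$ by elementary processes.

\begin{proposition}
\label{regret}
We have $j^l(\xi)=R^l(\xi)-G_S(l)$ if $\xi_{S-}=0$, and $j^l(\xi)=R^l(\xi)-H_S(l)$ if $\xi_{S-}=1$. For either initial state $\inf_\xi R^l(\xi)=0$.
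\end{proposition}

\begin{proof}
Let $\xi_{S-}=0$ and let $[\sigma_n,\tau_n)$ be the successive intervals on which $\xi=1$. Reading costs at infinite times as zero, (\ref{decomp}) gives
\begin{equation*}
E\left[k^+_{\sigma_n}+k^-_{\tau_n}-\int_{\sigma_n}^{\tau_n}f(t,l)\,dt\right]=E\left[(k^+-u^l)_{\sigma_n}+(k^-+u^l)_{\tau_n}+\int_{(\sigma_n,\tau_n]}d(B^l-A^l)\right].
\end{equation*}
Summing over $n$ gives the identity, because the terms in $f,A^l,B^l$ are absolutely summable and the others are non-negative.

Choose an elementary $h$, with $N$ intervals, such that $E\int_{(S,\infty)}|h-\mathbb{I}_{\Lambda^l}|\,d(A^l+B^l)<\varepsilon$. If $h=1$ on $(T_j,T_{j+1}]$, set $\xi$ to $1$ at the first time in $[T_j,T_{j+1})$ at which $k^+-u^l\leq\varepsilon/N$. If $h=0$ there, set $\xi$ to $0$ at the first such time at which $k^-+u^l\leq\varepsilon/N$. Make no other changes. The switches contribute at most $\varepsilon$ to the regret. Moreover $\xi_-=1$ on $\{h=1,\,u^l_-=k^+_-\}$ and $\xi_-=0$ on $\{h=0,\,u^l_-=-k^-_-\}$. Hence $R^l(\xi)\leq2\varepsilon$.
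\end{proof}

For a right-continuous adapted process $\theta$ define its level processes by
\begin{equation}
\xi^l_t=\limsup_{n\to\infty}\,n\int_t^{t+1/n}\I{\theta_s>l}\,ds,\qquad\xi^l_{0-}=\I{y>l}. \label{levels}
\end{equation}
They are adapted and jointly measurable, and $\I{\theta>l}\leq\xi^l\leq\I{\theta\geq l}$. The coarea formula \cite[Theorem 3.40]{AFP} states that the variation of $\theta$ is the integral over $l$ of the variations of $\xi^l$, and that $d\theta^\pm=\int_Id\xi^{l,\pm}\,dl$ when this variation is locally finite. In particular, if $\theta\in\mathcal{A}$ then $\xi^l$ is a strategy from $0$ for almost every $l$.

\begin{theorem}
\label{maxprinciple}
The value is
\begin{equation}
V=-\int_y^{i_1}E[A^l_\infty]\,dl-\int_{i_0}^yE[B^l_\infty]\,dl, \label{value}
\end{equation}
and it is approached by controls which take finitely many values. If $V>-\infty$ then
\begin{equation}
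J(\theta)-V=\int_IR^l(\xi^l)\,dl\qquad\forall\theta\in\mathcal{A}, \label{gap}
\end{equation}
so $\theta$ is optimal if and only if $R^l(\xi^l)=0$ for almost every $l$.
\end{theorem}

\begin{proof}
We have $c(t,\theta_t)-c(t,y)=\int_I-f(t,l)(\I{\theta_t>l}-\I{y>l})\,dl$, and (\ref{adm}) says that the negative part of this integrand is integrable in $(\omega,t,l)$. Fubini's theorem and the coarea formula give $J(\theta)=\int_Ij^l(\xi^l)\,dl$. By Proposition \ref{regret}, this proves `$\geq$' in (\ref{value}) and shows that (\ref{value}) implies (\ref{gap}).

For the reverse inequality take levels $l_0<\dots<l_n$ in $I$, one of which is $y$. Let $\delta_i=l_i-l_{i-1}$, and let $m_i$ be the endpoint of $[l_{i-1},l_i]$ further from $y$. Choose strategies $\eta^i$ from $0$ with $\eta^i_{0-}=\I{y>m_i}$ and $R^{m_i}(\eta^i)<\varepsilon$. Then $\theta=l_0+\sum_i\delta_i\eta^i$ is a control. Moving an interval to the left decreases the increment of a convex function over it, so $c(t,\theta_t)-c(t,l_0)\leq\sum_i\eta^i_t(c(t,l_i)-c(t,l_{i-1}))$. Consequently
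\begin{equation*}
c(t,\theta_t)-c(t,y)\leq\sum_i(\eta^i_t-\eta^i_{0-})\big(c(t,l_i)-c(t,l_{i-1})\big)\leq-\sum_i\delta_i(\eta^i_t-\eta^i_{0-})f(t,m_i).
\end{equation*}
Also $d\theta^\pm\leq\sum_i\delta_i\,d\eta^{i,\pm}$. Hence $J(\theta)\leq\sum_i\delta_ij^{m_i}(\eta^i)$. Up to $\varepsilon(l_n-l_0)$, this is a Riemann sum for the right-hand side of (\ref{value}), whose integrands are monotone. Let $\varepsilon\downarrow0$, refine the partition and let $[l_0,l_n]\uparrow I$.
\end{proof}

We now introduce the indices. For $t>0$ put
\begin{equation}
\begin{aligned}
&L_t=\sup\{q\,|\,u^q_{t-}=k^+_{t-}\},\quad U_t=\inf\{q\,|\,u^q_{t-}=-k^-_{t-}\}&&\text{if }k^+_{t-}+k^-_{t-}>0,\\
&L_t=U_t=\sup\{q\,|\,t\in\Lambda^q\}&&\text{if }k^+_{t-}=k^-_{t-}=0.
\end{aligned} \label{indices}
\end{equation}
The first line is the usual definition of a Gittins index, applied to left limits, once for each player. In the second line every level touches both obstacles, and the index is the level at which $dA^q-dB^q$ changes sign. The processes $L$ and $U$ are predictable. By Proposition \ref{structure}(a) and (c), $L\leq U$ and, for every $q$,
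\begin{equation}
L\geq q\quad dA^q\text{-a.e.},\qquad U\leq q\quad dB^q\text{-a.e.} \label{carry}
\end{equation}
Here we use that $\Lambda^{q'}$ is $dB^q$-null when $q'>q$.

For $\Delta=(s,t]$ or $\Delta=[s,t]$, and $y\in\bar I$, define
\begin{equation}
\Gamma_\Delta(y;L,U)=\max\Big\{y\wedge\inf_\Delta U,\ \sup_{v\in\Delta}\Big(L_v\wedge\inf_{[v,t]}U\Big)\Big\}. \label{Gamma}
\end{equation}
For c\`adl\`ag barriers this is the explicit form of the two-sided Skorokhod map (see \cite{KLRS} and \cite{BKR}), but it makes sense for arbitrary functions $L\leq U$. As a function of $y$ it is the projection onto a subinterval of $[L_t,U_t]$. Distributing $\wedge$ over $\sup$ gives the flow property
\begin{equation}
\Gamma_{(s,t]}=\Gamma_{(v,t]}\circ\Gamma_{(s,v]},\qquad\Gamma_{[s,t]}=\Gamma_{[v,t]}\circ\Gamma_{[s,v]}\qquad(s\leq v\leq t). \label{flow}
\end{equation}
The \emph{index policy} started from $y$ at time $S$ is $\widehat\theta^{S,y}_t=\Gamma_{(S,t]}(y;L,U)$.

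Call $v$ an \emph{upper contact} of the level $q$ if $u^q_{v-}=k^+_{v-}$, and a \emph{lower contact} if $u^q_{v-}=-k^-_{v-}$. If there are contacts in $(S,t]$ then, by left-continuity, there is a last one. Denote it by $g^q_t$, and put $g^q_t=S$ if there is none.

\begin{lemma}
\label{last}
Let $t>S$ and $g=g^q_t$, and use the convention $L_S=U_S=y$. If $L_g\geq q$ then $\widehat\theta^{S,y}_t\geq q$, and if $U_g\leq q$ then $\widehat\theta^{S,y}_t\leq q$. The process $\widehat\theta^{S,y}$ is progressively measurable.
\end{lemma}

\begin{proof}
With this convention $\widehat\theta^{S,y}_t=\sup_{v\in[S,t]}(L_v\wedge\inf_{[v,t]}U)$. There are no contacts in $(g,t]$, so $L\leq q\leq U$ there. If $L_g\geq q$, the term with $v=g$ is at least $q$. If $U_g\leq q$, the terms with $v\leq g$ are at most $U_g$ and the others are at most $L_v\leq q$.

By (\ref{indices}) one of the two cases always occurs, so $\widehat\theta^{S,y}_t=\sup\{q\,|\,L_{g^q_t}\geq q\}$. Now $g^q_t$ equals $t$ at a contact, and otherwise equals $g^q_{t-}$, which is left-continuous and adapted. Hence $g^q$ and $L_{g^q}$ are progressive on $(S,\infty)$.
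\end{proof}

The next estimate links regret to the index policy. The latter may cross a level infinitely often, so it cannot be used as a competing strategy. We approximate it instead. The idea of evaluating a predictable process at a last contact time comes from the balayage formula of Az\'ema and Yor \cite{AY}.

\begin{proposition}
\label{compare}
Let $l\in I$, and let $\xi$ be a strategy from $S$ with $\I{y>l}\leq\xi_{S-}\leq\I{y\geq l}$. Then
\begin{align}
E\int_S^\infty\big(f(t,l)-f(t,q)\big)(1-\xi_t)\I{\widehat\theta^{S,y}_t>q}\,dt&\leq R^l(\xi)\qquad\forall q>l, \label{cmp1}\\
E\int_S^\infty\big(f(t,q)-f(t,l)\big)\,\xi_t\,\I{\widehat\theta^{S,y}_t<q}\,dt&\leq R^l(\xi)\qquad\forall q<l. \label{cmp2}
\end{align}
\end{proposition}

\begin{proof}
Both (\ref{carry}) and Lemma \ref{last} are symmetric, so it suffices to prove (\ref{cmp1}). Contacts refer to the level $q$. Write $g=g^q$, $D=u^l-u^q$ and $\varphi_t=f(t,l)-f(t,q)>0$.

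Step 1: We construct an approximation $\chi$ of $\I{\widehat\theta^{S,y}>q}$. Define a finite measure on the predictable subsets of $(S,\infty)$ by
\begin{equation*}
\mu(Y)=E\left[\int_{(S,\infty)}Y\,dB^q+\int_S^\infty Y_{g_t}\I{g_t>S}\,\varphi_t\,dt\right].
\end{equation*}
Choose an elementary $h$ such that $e:=|h-\I{U>q}|$ has $\mu(e)<\varepsilon$. Put $\chi_S=\I{y>q}$, and for $t\in(T_j,T_{j+1}]$ put
\begin{equation*}
\chi_t=\begin{cases}
1&\text{if }h_t=1\text{ and }(T_j,t]\text{ contains an upper contact},\\
0&\text{if }h_t=0\text{ and }(T_j,t]\text{ contains a lower contact},\\
\chi_{T_j}&\text{otherwise}.
\end{cases}
\end{equation*}
If $C\subset(T_j,\infty)$ is predictable with d\'ebut $\rho$, then $\{t\,|\,C\cap(T_j,t]\neq\emptyset\}=C\cup(\rho,\infty)$. Hence $\chi$ is predictable. It changes value at most $N$ times.

At a lower contact $\chi\leq h$. So (\ref{carry}) gives
\begin{equation}
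\chi\leq e\qquad dB^q\text{-a.e.} \label{chi1}
\end{equation}
Suppose $\widehat\theta^{S,y}_t>q$, so that $U_{g_t}>q$ by Lemma \ref{last}. If $g_t=S$ then $y>q$ and $\chi_t=1$. If $g_t>S$ then $g_t$ is an upper contact, since $U\leq q$ at a lower contact which is not also an upper one. If in addition $h_{g_t}=1$, then $\chi=1$ on $[g_t,t]$. Therefore
\begin{equation}
\I{\widehat\theta^{S,y}_t>q}\leq\chi_t+e_{g_t}\I{g_t>S}. \label{chi2}
\end{equation}

Step 2: Let $\zeta=\chi(1-\xi_-)$, and note that $\zeta_S=0$ by the assumption on $\xi_{S-}$. We show that for finite $T\geq S$
\begin{equation}
\int_{(S,T]}\zeta\,dD\geq-\int_{[S,T]}(k^-+u^l)\,d\xi^-. \label{path}
\end{equation}
The process $\zeta$ is predictable, and it differs from the left-continuous step process $\zeta_-$ at finitely many times in $(S,T]$. So the stochastic integral is the sum of the increments of $D$ over the maximal intervals, possibly single points, on which $\zeta=1$. Their right ends contribute non-negative amounts because $D\geq0$.

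A closed left end $v$ contributes $-D_{v-}$. As $\xi_-$ is left-continuous, we have $\chi_{v-}=0$ and $\chi_v=1$. Thus $v$ is an upper contact and $D_{v-}=0$. An open left end $v$ contributes $-D_v$, and there are two cases. If $\chi_v=0$, upper contacts accumulate at $v$ from the right, so $D_v=0$. Otherwise $\xi$ jumps down at $v$, and $D_v\leq u^l_v+k^-_v$. This proves (\ref{path}).

Step 3: Insert (\ref{dD}) with $m=q$ into (\ref{path}), localise $\int\zeta\,dM$ and take expectations. Dropping the terms in $-dB^l-dA^q$ and using monotone convergence gives
\begin{equation*}
E\int_S^\infty\varphi_t\chi_t(1-\xi_t)\,dt\leq R^l(\xi)+E\int_{(S,\infty)}\chi\,dB^q.
\end{equation*}
By (\ref{chi1}) and (\ref{chi2}), the left-hand side of (\ref{cmp1}) is at most $R^l(\xi)+\mu(e)$. Let $\varepsilon\downarrow0$.
\end{proof}

Under (S) we may also define the indices without left limits, as in \cite{Sexton}:
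\begin{equation}
L^\circ_t=\sup\{q\,|\,u^q_t=k^+_t\},\qquad U^\circ_t=\inf\{q\,|\,u^q_t=-k^-_t\},\qquad\theta^\circ_t=\Gamma_{[0,t]}(y;L^\circ,U^\circ). \label{optional}
\end{equation}
Then $L^\circ\leq U^\circ$. The \emph{relay} $\eta^l$ from $S$ starts in the state $\I{y>l}$, is set to $1$ whenever $u^l=k^+$, and is set to $0$ whenever $u^l=-k^-$. By (S) these two sets are disjoint and the switching times cannot accumulate, so $\eta^l$ is a strategy. Part (a) below is a version of the familiar description of the play operator as a superposition of relays \cite{KP}.

\begin{lemma}
\label{relay}
Assume (S) and let $l\in I$.
\begin{enumerate}
\item[(a)] Let $\xi$ be a strategy from $S$ with $\xi_{S-}=\I{y>l}$, which jumps up only when $u^l=k^+$ and down only when $u^l=-k^-$. Suppose $\xi=1$ on $\{L^\circ>l\}$ and $\xi=0$ on $\{U^\circ<l\}$. Then $\theta_t=\Gamma_{[S,t]}(y;L^\circ,U^\circ)$ satisfies $\I{\theta>l}\leq\xi\leq\I{\theta\geq l}$. In particular this applies to $\eta^l$.
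\item[(b)] $R^l(\eta^l)=E\sum_{t>S}\big((1-\eta^l_{t-})\Delta A^l_t+\eta^l_{t-}\Delta B^l_t\big)$.
\item[(c)] If (R) holds then $A^l$ and $B^l$ are continuous.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Upward jumps occur only when $L^\circ\geq l$, and downward jumps only when $U^\circ\leq l$. If $\theta_t>l$, then $U^\circ>l$ on some $[v,t]$, where either $L^\circ_v>l$, or $v=S$ and $y>l$. There is no downward jump in $[v,t]$, so $\xi_t=1$. Conversely, if $\xi_t=1$, then $\xi=1$ on some $[v,t]$, where either $v$ is an upward jump, or $v=S$ and $y>l$. Then $U^\circ\geq l$ on $[v,t]$, so $\theta_t\geq l$.

(b) The continuous part of $dA^l$ does not charge the jump times of $u^l$, $k^+$ and $\eta^l$. At the remaining times in $\{u^l_-=k^+_-\}$ we have $\eta^l_-=\eta^l=1$.

(c) Let $T$ be a predictable time with $\Delta A^l_T>0$ on $\{T<\infty\}$. On that event $\Delta B^l_T=0$ and $u^l_{T-}=k^+_{T-}$, so (\ref{decomp}) gives $\Delta A^l_T=E[u^l_T\,|\,\F_{T-}]-k^+_{T-}\leq0$. Hence $T=\infty$.
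\end{proof}

We can now state the main result. Convergence in measure refers to $P\otimes e^{-t}dt$ and to the compact space $\bar I$.

\begin{theorem}
\label{main}
Let Assumptions 1--3 hold and suppose that the value (\ref{value}) is finite. With $L,U$ as in (\ref{indices}), let
\begin{equation*}
\widehat\theta_t=\max\Big\{y\wedge\inf_{(0,t]}U,\ \sup_{0<v\leq t}\Big(L_v\wedge\inf_{[v,t]}U\Big)\Big\}.
\end{equation*}
\begin{enumerate}
\item[(i)] Every sequence $\theta^n\in\mathcal{A}$ with $J(\theta^n)\to V$ converges in measure to $\widehat\theta$. In particular, any optimal control equals $\widehat\theta$ almost everywhere.
\item[(ii)] Assume (S). An optimal control exists if and only if the process $\theta^\circ$ in (\ref{optional}) belongs to $\mathcal{A}$ and, almost surely for every $q$,
\begin{equation}
\theta^\circ_-\geq q\ \text{ on }\{\Delta A^q>0\},\qquad\theta^\circ_-\leq q\ \text{ on }\{\Delta B^q>0\}. \label{criterion}
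\end{equation}
In that case $\theta^\circ$ is the unique optimal control. Condition (\ref{criterion}) is automatic under (R).
\end{enumerate}
\end{theorem}

\begin{proof}
Step 1: We prove (i). Fix rationals $q'<q$ in $I$ and $\theta\in\mathcal{A}$. If $\theta_t\leq q'$ then $\xi^l_t=0$ for all $l>q'$. Integrating (\ref{cmp1}) over $l\in(q',q)$ and using (\ref{gap}) gives
\begin{equation*}
E\int_0^\infty\I{\theta_t\leq q',\,\widehat\theta_t>q}\left(\int_{q'}^q\big(f(t,l)-f(t,q)\big)\,dl\right)dt\leq J(\theta)-V.
\end{equation*}
The inner integral is strictly positive and does not depend on $\theta$. So the measure of $\{\theta^n\leq q',\,\widehat\theta>q\}$ tends to zero. By (\ref{cmp2}) the same is true of $\{\theta^n\geq q,\,\widehat\theta<q'\}$. For a metric on $\bar I$ and any $\varepsilon>0$, finitely many pairs $q'<q$ suffice to cover the set where $\theta^n$ and $\widehat\theta$ are more than $\varepsilon$ apart.

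Step 2: We prove sufficiency in (ii). For all but countably many $l$, the set $\{\theta^\circ=l\}$ is $P\otimes dt$-null and the monotone functions $G_0,H_0$ are continuous at $l$. Fix such an $l$. By Lemma \ref{relay}(a), the level process of $\theta^\circ$ is the relay $\eta^l$ from $0$. By continuity of $G_0$ and Proposition \ref{structure}(c), $dA^q\uparrow dA^l$ as $q\downarrow l$. So $\Delta A^l_t>0$ implies $\Delta A^q_t>0$ for some $q>l$. Then (\ref{criterion}) gives $\theta^\circ_{t-}>l$, and hence $\eta^l_{t-}=1$. In the same way $\Delta B^l_t>0$ implies $\eta^l_{t-}=0$. Lemma \ref{relay}(b) gives $R^l(\eta^l)=0$, and $\theta^\circ$ is optimal by Theorem \ref{maxprinciple}.

Step 3: Let $\theta^*$ be optimal. We show that $\theta^*=\theta^\circ$. For almost every $l$ its level process has $R^l(\xi^l)=0$; fix such an $l$. Then $\xi^l$ jumps up only when $u^l=k^+$ and down only when $u^l=-k^-$.

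We claim that $\xi^l=1$ on $\{u^q=k^+\}$ for each $q>l$. If not, the optional section theorem gives a stopping time $T$ with $P(T<\infty)>0$ such that $\xi^l_T=0$ and $u^q_T=k^+_T$ on $\{T<\infty\}$. Let $T'$ be the first time after $T$ at which $\xi^l=1$ or $u^q+k^-\leq\frac12\min(1,k^+_T+k^-_T)$. By (S) and right-continuity, $T'>T$ on $\{T<\infty\}$. The interval $(T,T']$ is $dB^q$-null by Proposition \ref{structure}(a). It is $dA^l$-null because $\xi^l_-=0$ there and the regret vanishes. With $D=u^l-u^q$, it follows from (\ref{decomp}) that
\begin{equation*}
0=E[D_T]\geq E\int_T^{T'}\big(f(t,l)-f(t,q)\big)\,dt>0,
\end{equation*}
a contradiction. So $\xi^l=1$ on $\{L^\circ>l\}$, and symmetrically $\xi^l=0$ on $\{U^\circ<l\}$.

Lemma \ref{relay}(a) now gives $\I{\theta^\circ>l}\leq\xi^l\leq\I{\theta^\circ\geq l}$ at all times. The same inequalities hold with $\theta^*$ in place of $\theta^\circ$. Using a countable dense set of such levels, we conclude that $\theta^*$ and $\theta^\circ$ are indistinguishable.

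Step 4: It remains to check (\ref{criterion}) for $\theta^*$. Vanishing regret gives $\xi^l_-=1$, and hence $\theta^*_-\geq l$, $dA^l$-almost everywhere. For $l<q$ we have $dA^q\leq dA^l$. Letting $l\uparrow q$ gives $\theta^*_-\geq q$, $dA^q$-almost everywhere. The other half is symmetric. The final assertion is Lemma \ref{relay}(c).
\end{proof}

\begin{remark}
To recover the index formula of \cite[Theorem 9]{Sexton}, take $I=\R$, $y=0$, $k^-\equiv\infty$, $k^+_t=e^{-rt}k_t$ and the running cost $e^{-rt}c(t,X_t,l)$. (We charge an intervention at time $t$ at the rate $k_t$, as in equation (1) and the stopping problems of that paper.) The controls used there belong to $\mathcal{A}$ and include all bounded increasing controls, so by Theorem \ref{maxprinciple} the two values agree. The game (\ref{game}) becomes Sexton's stopping problem, (S) holds, and $\theta^\circ_t=0\vee\sup_{v\leq t}L^\circ_v$. Theorem \ref{main}(ii) shows that an optimal control equals this process, so its admissibility need not be assumed separately. The other assertion of Sexton's theorem is recovered in Remark \ref{adjoint}.
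\end{remark}

The next corollary gives existence under conditions on the data alone.

\begin{corollary}
\label{existence}
Suppose that $k^+$, $k^-$ and their left limits are strictly positive, that (R) holds, and that $c(t,\cdot)$ attains its minimum in $I$, with $E\int_0^\infty(c(t,y)-\min_lc(t,l))\,dt<\infty$. Then $\theta^\circ$ is the unique optimal control.
\end{corollary}

\begin{proof}
The value is finite, and (S) and (\ref{adm}) hold. It remains to show that $\theta^\circ$ has the other properties of a control. It satisfies $\I{\theta^\circ>q}\leq\eta^q\leq\I{\theta^\circ\geq q}$ for the c\`adl\`ag relays $\eta^q$, so it is adapted and right-continuous.

Fix $T<\infty$, and let $\kappa=\inf_{[0,T]}(k^+\wedge k^-\wedge1)>0$. As $q\uparrow i_1$ we have $E[p^{q,+}_0]\to0$, so $\sup_tp^{q,+}_t\downarrow0$ almost surely by the maximal inequality. Since $u^q\leq p^{q,+}$, there is a random $q$ with $L^\circ\leq q$ on $[0,T]$. The same argument bounds $U^\circ$ from below. So on $[0,T]$ each path of $\theta^\circ$ stays in a compact subset of $I$.

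For all but countably many $l$, the level process of $\theta^\circ$ is $\eta^l$. Let $n_l$ be its number of jumps in $[0,T]$. Lemma \ref{relay} and Proposition \ref{regret} give $j^l(\eta^l)\leq0$, so $E[\kappa n_l]\leq E\int_0^\infty|f(t,l)|\,dt$. This bound is locally bounded in $l$, so almost surely $n_l$ is locally integrable on $I$. By the coarea formula $\theta^\circ$ has finite variation on $[0,T]$.
\end{proof}

The second line of (\ref{indices}) matters even when the spread vanishes only on a set of times of measure zero.

\begin{example}[Vanishing spread]
\label{example touch}
Let $W$ be a Brownian motion started at $0$, with local time $\ell$ at zero. Take $I=\R$, $k^\pm_t=e^{-2t}|W_t|$ and $c(t,l)=\frac12e^{-2t}(l-\I{W_t>0})^2$. For $l\in[0,1]$, the It\^o--Tanaka formula shows that
\begin{equation*}
u^l_t=\tfrac12e^{-2t}\big(\I{W_t>0}-l\big)\big(1-e^{-2|W_t|}\big),\qquad dA^l_t-dB^l_t=\big(\tfrac12-l\big)e^{-2t}\,d\ell_t
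\end{equation*}
satisfy (\ref{decomp}) and Proposition \ref{structure}(a), with $|u^l|<k^\pm$ whenever $W\neq0$. By the argument at (\ref{epsopt}), this is the value of the game. All levels in $[0,1]$ therefore have the same stopping regions, namely $\{W=0\}$. On that set (\ref{indices}) gives $L=U=\frac12$, for the obvious choice of $\Lambda^q$, while $L\leq0$ and $U\geq1$ elsewhere. Hence $\widehat\theta_t=\frac12$ for all $t>0$.
\end{example}

\section{Associated representation problems}

In this section $f(t,\cdot)$ is assumed to be continuous, and it is extended to $\bar I$ by taking limits. We first show that the value of the game is the marginal benefit collected along the index policy.

\begin{proposition}
\label{marginal}
Suppose either that $f(t,\cdot)$ always has a zero in $I$, or that $I=\R$ and the value (\ref{value}) is finite. Then for every stopping time $S$ and every $y\in I$, the process $f(t,\widehat\theta^{S,y}_t)$ is integrable on $(S,\infty)$ and
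\begin{equation}
u^y_S=E\left[\left.\int_S^\infty f\big(t,\widehat\theta^{S,y}_t\big)\,dt\,\right|\F_S\right]. \label{marg}
\end{equation}
\end{proposition}

\begin{proof}
Write $\theta=\widehat\theta^{S,y}$. Take $y\leq l<m$ and put $\varphi_t=f(t,l)-f(t,m)$. For a strategy with $\xi_{S-}=0$ we have $j^m(\xi)=j^l(\xi)+E\int_S^\infty\varphi_t\xi_t\,dt$. So Proposition \ref{regret} gives
\begin{equation*}
E\int_S^\infty\varphi_t\xi_t\,dt-R^m(\xi)\leq G_S(l)-G_S(m)\leq E\int_S^\infty\varphi_t\xi_t\,dt+R^l(\xi).
\end{equation*}
Along a sequence with $R^m(\xi)\to0$, (\ref{cmp1}) shows that $\xi\to1$ in measure on $\{\theta>m\}$. Along a sequence with $R^l(\xi)\to0$, (\ref{cmp2}) shows that $\xi\to0$ in measure on $\{\theta<l\}$. Hence
\begin{equation*}
E\int_S^\infty\varphi_t\I{\theta_t>m}\,dt\leq G_S(l)-G_S(m)\leq E\int_S^\infty\varphi_t\I{\theta_t\geq l}\,dt.
\end{equation*}
Sum over a partition of $[y,z]\subset I$ and let the mesh tend to zero. By continuity of $f$ and dominated convergence,
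\begin{equation*}
G_S(y)-G_S(z)=E\int_S^\infty\big(f(t,y)-f(t,(\theta_t\vee y)\wedge z)\big)\,dt.
\end{equation*}
As $z\uparrow i_1$ we have $G_S(z)\leq E[A^z_\infty]\to0$. Under the first hypothesis this follows from Proposition \ref{structure}(b), and under the second from (\ref{value}) and monotonicity. Monotone convergence and symmetry give
\begin{equation*}
G_S(y)=E\int_S^\infty\big(f(t,y)-f(t,\theta_t\vee y)\big)\,dt,\qquad H_S(y)=E\int_S^\infty\big(f(t,\theta_t\wedge y)-f(t,y)\big)\,dt.
\end{equation*}
This proves integrability and, by (\ref{decomp}), that the two sides of (\ref{marg}) have the same expectation. To conclude, apply this to the stopping time equal to $S$ on $F\in\F_S$ and to $\infty$ elsewhere.
\end{proof}

\begin{remark}
\label{adjoint}
Approximation from both sides by rational-valued variables extends (\ref{marg}) to $\F_S$-measurable levels. Let $\theta^*$ be optimal. Since $\Gamma_{(S,s]}$ is a projection, (\ref{flow}) gives $\Gamma_{(S,t]}(\widehat\theta_s)=\widehat\theta_t$ for $S<s<t$. Letting $s\downarrow S$ through times at which $\widehat\theta_s=\theta^*_s$ gives $\Gamma_{(S,t]}(\theta^*_S)=\widehat\theta_t$. So the value of the game at the level $\theta^*_S$ is $E[\int_S^\infty f(t,\theta^*_t)\,dt\,|\,\F_S]$. For $k^-\equiv\infty$ this is the identity between the stopping value and the adjoint process in \cite[Theorem 9]{Sexton}.
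\end{remark}

\begin{definition}
Two $\bar I$-valued processes $L\leq U$ \emph{represent} the pair $(a,b)$ if the following holds for every stopping time $S$. For each $y\in I$ the process $f(t,\Gamma_{(S,t]}(y;L,U))$ is progressive and integrable on $(S,\infty)$, and on $\{S<\infty\}$
\begin{equation}
\begin{aligned}
a_S&=E\left[\left.\int_S^\infty f\big(t,\Gamma_{(S,t]}(i_0;L,U)\big)\,dt\,\right|\F_S\right],\\
b_S&=E\left[\left.\int_S^\infty f\big(t,\Gamma_{(S,t]}(i_1;L,U)\big)\,dt\,\right|\F_S\right].
\end{aligned} \label{rep}
\end{equation}
They represent it \emph{over closed intervals} if the same holds with $\Gamma_{[S,t]}$.
\end{definition}

By monotonicity in $y$, both conditional expectations are well defined, though possibly infinite. When $U\equiv i_1$ the first integrand is $f(t,\sup_{S<v\leq t}L_v)$, which is the form considered in \cite{BEK} apart from the endpoint $v=S$.

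\begin{theorem}
\label{representation}
Suppose that $f(t,\cdot)$ is continuous and maps $I$ onto $\R$. Let $b\leq a$ be adapted c\`adl\`ag processes with values in $[-\infty,\infty]$. Then $(a,b)$ is represented by a pair of predictable processes if and only if (\ref{between}) holds for some integrable progressive $z$.
\end{theorem}

\begin{proof}
Suppose $(L,U)$ represents $(a,b)$, and put $z_t=f(t,\Gamma_{(0,t]}(y))$. By (\ref{flow}), $\Gamma_{(S,t]}(i_0)\leq\Gamma_{(0,t]}(y)\leq\Gamma_{(S,t]}(i_1)$ for $t>S$. So (\ref{rep}) gives (\ref{between}).

Conversely, replace $(a,b,f)$ by $(a-Z,b-Z,f-z)$. We may then assume that $(a,b)=(k^+,-k^-)$ with $k^\pm$ as in Assumption 1. Take $L,U$ from (\ref{indices}). By Proposition \ref{marginal}, monotone convergence and symmetry, it suffices to show that $u^q_S\uparrow k^+_S$ on $\{S<\infty\}$ as $q\downarrow i_0$. The times $\sigma^q=\inf\{t\geq S\,|\,k^+_t-u^q_t\leq\varepsilon\}$ decrease to some $\sigma$, and (\ref{epsopt}) gives
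\begin{equation*}
u^q_S+\varepsilon\geq E\left[\left.\int_S^{\sigma^q}f(t,q)\,dt+k^+_{\sigma^q}\I{\sigma^q<\infty}\,\right|\F_S\right].
\end{equation*}
For $q\leq y$ the variable inside is at least $-\int_0^\infty|f(t,y)|\,dt$. On $\{\sigma>S\}$ it tends to $\infty$, because $f(t,q)\uparrow\infty$. On $\{\sigma=S<\infty\}$ its lower limit is at least $k^+_S$, by right-continuity. Fatou's lemma gives $\lim_qu^q_S\geq k^+_S-\varepsilon$, as required.
\end{proof}

For a positive spread the representation characterises the indices, so it can be used to verify a guess. The saddle point argument in the next proof follows \cite{KW}.

\begin{proposition}
\label{unique}
Assume (S). Let $L'\leq U'$ be optional, with $L'$ upper and $U'$ lower semicontinuous from the right, and suppose they represent $(k^+,-k^-)$ over closed intervals. Then for each $y\in I$, up to evanescent sets,
\begin{equation}
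\{u^y=k^+\}=\{L'\geq y\},\qquad\{u^y=-k^-\}=\{U'\leq y\}. \label{regions}
\end{equation}
In particular $(L',U')=(L^\circ,U^\circ)$. Conversely, if (R) holds and $f(t,\cdot)$ maps $I$ onto $\R$, then $(L^\circ,U^\circ)$ has all the properties assumed of $(L',U')$.
\end{proposition}

\begin{proof}
Fix $S$, let $\theta_t=\Gamma_{[S,t]}(y;L',U')$, and put $Z_T=E[\int_T^\infty f(t,\theta_t)\,dt\,|\,\F_T]$ for $T\geq S$. By (\ref{flow}) and the representation, $-k^-_T\leq Z_T\leq k^+_T$ on $\{T<\infty\}$. Let $\sigma=\inf\{t\geq S\,|\,L'_t>y\}$. Then $\theta\leq y$ on $[S,\sigma)$. On $\{\sigma<\infty\}$ semicontinuity gives $L'_\sigma\geq y$, so $\theta_\sigma=L'_\sigma$. Thus $\theta_t=\Gamma_{[\sigma,t]}(i_0)$ for $t\geq\sigma$, and $Z_\sigma=k^+_\sigma$. For every $\tau$, the quantity
\begin{equation*}
Z_S=E\left[\left.\int_S^{\sigma\wedge\tau}f(t,\theta_t)\,dt+Z_{\sigma\wedge\tau}\,\right|\F_S\right]
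\end{equation*}
is therefore at least the payoff of $(\sigma,\tau)$ in the game at the level $y$. Together with the symmetric argument, this gives $Z_S=u^y_S$.

Since $f$ is strictly decreasing, it follows that $u^y_S=k^+_S$ almost surely implies $\Gamma_{[S,t]}(y)=\Gamma_{[S,t]}(i_0)$ for almost every $t$. Both paths are right-continuous at $S$, by semicontinuity and the bounds $\theta_S\wedge\inf_{[S,t]}U'\leq\theta_t\leq\theta_S\vee\sup_{[S,t]}L'$. Hence $y\wedge U'_S\leq L'_S$. The case $L'_S=U'_S$ would give $k^+_S=-k^-_S$, contrary to (S), so $y\leq L'_S$. Conversely, if $y\leq L'_S$ then the two paths coincide and $u^y_S=k^+_S$. The optional section theorem and symmetry give (\ref{regions}).

For the last assertion, the inequality $u^q_t<k^+_t$ persists just after $t$, so $L^\circ$ is upper semicontinuous from the right. Likewise $U^\circ$ is lower semicontinuous. Under (R) the relays from $S$ have zero regret. Comparing Proposition \ref{compare} with Lemma \ref{relay}(a) at rational levels shows that $\Gamma_{[S,t]}(y;L^\circ,U^\circ)=\widehat\theta^{S,y}_t$ almost everywhere. The proof of Theorem \ref{representation} then gives the representation.
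\end{proof}

\section{Reversible investment problems}

Let $X$ be a L\'evy process with respect to $\mathbb{F}$, with $X_0=0$. In this section
\begin{equation*}
c(t,l)=e^{-rt}C(x+X_t,l),\qquad k^\pm_t=K^\pm e^{-rt},
\end{equation*}
with $x\in\R$ and $r,K^\pm\in(0,\infty)$, so that (S) and (R) hold. Let $T$ be an independent exponential time with rate $r$, and let $\overline X$ and $\underline X$ be the running supremum and infimum of $X$. For $0\leq z\leq w$, the process $z+X$ reflected in $[0,w]$ is
\begin{equation*}
Y^{w,z}_t=z+X_t-\Gamma_{[0,t]}(0;\,z+X-w,\,z+X).
\end{equation*}

\begin{theorem}
\label{levy}
Suppose that the marginal profit $\pi=-\partial C/\partial l$ is continuous, strictly increasing in its first argument and strictly decreasing in its second. Suppose also that, for all $l\in I$ and $z\in\R$,
\begin{equation*}
E|\pi(z+X_T,l)|<\infty,\qquad\pi(-\infty,l)<-rK^-,\qquad\pi(\infty,l)>rK^+.
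\end{equation*}
Then for each $l\in I$ the system
\begin{equation}
E\big[\pi(\alpha+Y^{w,0}_T,l)\big]=-rK^-,\qquad E\big[\pi(\alpha+Y^{w,w}_T,l)\big]=rK^+ \label{system}
\end{equation}
has exactly one solution $(\alpha(l),w(l))\in\R\times(0,\infty)$, and
\begin{equation*}
L^\circ_t=\sup\{q\,|\,\alpha(q)+w(q)\leq x+X_t\},\qquad U^\circ_t=\inf\{q\,|\,\alpha(q)\geq x+X_t\}.
\end{equation*}
If $c$ satisfies the conditions of Corollary \ref{existence}, then $\theta^\circ$ is the unique optimal control.
\end{theorem}

\begin{proof}
Fix $l$ and write $\phi=\pi(\cdot,l)$. By the Wiener--Hopf factorisation \cite[Chapter VI]{Bertoin}, $X_T$ is the sum of the independent variables $\overline X_T$ and $X_T-\overline X_T\sim\underline X_T$, and also $X_T-\underline X_T\sim\overline X_T$. So
\begin{equation*}
P(\underline X_T\geq-n)\,E[\phi(z+\overline X_T)^+]\leq E[\phi(z+n+X_T)^+],
\end{equation*}
and $\phi(z+\overline X_T)$ is integrable. By symmetry so is $\phi(z+\underline X_T)$.

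By (\ref{Gamma}), $Y^{w,z}_T$ is continuous in $(w,z)$, and
\begin{equation*}
Y^{w,0}_T\leq X_T-\underline X_T,\qquad Y^{w,w}_T\geq w+X_T-\overline X_T.
\end{equation*}
For each $w\geq0$ the first equation in (\ref{system}) has a unique root $\alpha_w$, which is continuous in $w$. We have $-rK^-\leq E[\phi(\alpha_w+\overline X_T)]$ and $\phi(-\infty)<-rK^-$, so $\alpha_w$ is bounded below by some $\alpha_*\in\R$. The continuous function $w\mapsto E[\phi(\alpha_w+Y^{w,w}_T)]$ equals $-rK^-$ at $w=0$. It is at least $E[\phi(\alpha_*+w+\underline X_T)]$, which exceeds $rK^+$ for large $w$. Hence (\ref{system}) has a solution.

Let $(\alpha,w)$ be any solution. Consider the auxiliary problem with the same $k^\pm$, with levels $m\in\R$, and with $\widetilde f(t,m)=e^{-rt}\phi(x+X_t-m)$. It satisfies Assumptions 1--3, and its game at the level $0$ is the original game at the level $l$. Put $U'=x+X-\alpha$ and $L'=U'-w$. The process $x+X_t-\Gamma_{[S,t]}(m;L',U')$ stays in $[\alpha,\alpha+w]$. For $m=-\infty$ and $m=+\infty$ it equals $\alpha+Y^{w,w}_{t-S}$ and $\alpha+Y^{w,0}_{t-S}$ respectively, both driven by $X_{S+\cdot}-X_S$. By the strong Markov property, (\ref{system}) says that $(L',U')$ represents $(k^+,-k^-)$ over closed intervals. Proposition \ref{unique} shows that $L'$ and $U'$ are the indices of the auxiliary problem, so $(\alpha,w)$ is unique. At the level $0$, (\ref{regions}) reads
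\begin{equation*}
\{u^l=k^+\}=\{x+X\geq\alpha+w\},\qquad\{u^l=-k^-\}=\{x+X\leq\alpha\},
\end{equation*}
which gives the formulae for the indices.
\end{proof}

If the lower barrier is removed, the second equation in (\ref{system}) becomes $E[\pi(\beta+\underline X_T,l)]=rK^+$ for the upper barrier $\beta$. This is the formula for irreversible investment in \cite{Sexton} and \cite{FS}.

\begin{example}[Cobb--Douglas profit with resale]
A firm earns $e^{\gamma(x+X_t)}\theta_t^{1-\delta}/(1-\delta)$ per unit time, where $\gamma>0$ and $0<\delta<1$. It buys capacity at the price $a$ and sells it at the price $b\in(0,a)$. Assume that $E[e^{\gamma X_1/\delta}]<e^r$. By Remark \ref{resale} with $Z_t=\frac12(a+b)e^{-rt}$, we may take $I=(0,\infty)$, $K^\pm=\frac12(a-b)$ and
\begin{equation*}
C(z,l)=\tfrac12r(a+b)\,l-e^{\gamma z}l^{1-\delta}/(1-\delta).
\end{equation*}
The minimum of $C(z,\cdot)$ is a constant multiple of $e^{\gamma z/\delta}$, so Theorem \ref{levy} and Corollary \ref{existence} apply. Put $M_0(w)=E[\exp(\gamma Y^{w,0}_T)]$ and $M_1(w)=E[\exp(\gamma Y^{w,w}_T)]$. The system (\ref{system}) reads $e^{\gamma\alpha}l^{-\delta}M_0(w)=rb$ and $e^{\gamma\alpha}l^{-\delta}M_1(w)=ra$. So $w$ is the unique root of $M_1(w)/M_0(w)=a/b$, and the optimal capacity is reflected between
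\begin{equation*}
U^\circ_t=\left(\frac{M_0(w)}{rb}\,e^{\gamma(x+X_t)}\right)^{1/\delta}\qquad\text{and}\qquad L^\circ_t=e^{-\gamma w/\delta}\,U^\circ_t.
\end{equation*}
For Brownian motion with drift this is the problem solved by Abel and Eberly \cite{AE}. Here $X$ may have jumps of both signs.
\end{example}

\end{document}
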